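# Hold On, Charge More: Streaming Submodular Maximization with Martingale Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Karbasi and Kazemi gave a one-pass algorithm for maximizing a submodular function subject to a $p$-matchoid constraint. Its approximation ratio is $4p$ for monotone objectives and $4p+2-o(1)$ for non-monotone ones. We lower these ratios to $e(p+1)$ and $e(p+2)+o(1)$, where $e=2.718\ldots$, with no asymptotic increase in memory or queries. Our algorithm examines an $O(1/p)$ fraction of the stream in expectation, stores one feasible solution with one number per element, and works online with preemption. It also handles the more general matroid $p$-parity constraints, and needs only an independence oracle for the constraint as a whole. We prove that the constant $e$ is optimal for online algorithms with preemption that use such an oracle, even for linear objectives.

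## 1 Introduction

Many summarization tasks ask for a small set of items that maximizes a submodular function and obeys several overlapping constraints. When the items arrive as a long stream, it is natural to keep a single feasible summary and let each new item either be discarded or replace a few old ones. Such an algorithm uses little memory and has an answer ready at all times. This paper studies how good that answer can be.

Chakrabarti and Kale [5] obtained a $4p$-approximation of this kind for monotone objectives and the intersection of $p$ matroids, and Chekuri, Gupta and Quanrud [6] extended it to $p$-matchoids. Feldman, Karbasi and Kazemi [10] (see also [16]) showed that one can ignore most of the stream and keep the ratio $4p$. They also obtained the ratio $2p+2\sqrt{p(p+1)}+1$ for non-monotone objectives. A recent overview [2, Table 1] lists these as the best ratios for general $p$ and adversarial order, even among semi-streaming algorithms, and notes that they do not cover matroid $p$-parity. For that class one can use the $O(p\log p)$-approximation of Haba et al. [14] for $p$-extendible systems.

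The algorithm of [10] has a value oracle for the objective and an independence oracle for each of the $m$ matroids defining the matchoid. It uses $O(k)$ memory, where $k$ is the maximum size of a feasible set, and $O(km/p)$ expected queries per element. It also fits the online model with preemption of Buchbinder, Feldman and Schwartz [4]. No deterministic algorithm in this model can improve the leading constant $4$: Badanidiyuru Varadaraja [1] proved a lower bound of $2p+2\sqrt{p(p-1)}-1$, already for linear objectives.

**Table 1.** One-pass algorithms that work online with preemption. All use $O(k)$ memory. Queries are counted in expectation, for a $p$-matchoid with one oracle per matroid.

| Objective | Constraint | Ratio | Queries per element | Reference |
|---|---|---|---|---|
| Monotone | $p$-matchoid | $4p$ | $O(km)$ | [6] |
| Monotone | $p$-matchoid | $4p$ | $O(km/p)$ | [10] |
| Non-monotone | $p$-matchoid | $4p+2-o(1)$ | $O(km/p)$ | [10] |
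| Monotone | matroid $p$-parity | $e(p+1)$ | $O(km/p)$ | Theorem 1 |
| Non-monotone | matroid $p$-parity | $e(p+2)+o(1)$ | $O(km/p)$ | Theorem 2 |

We show that randomization lowers the leading constant from $4$ to $e$. Our ratios improve on those of [10] for every $p\ge2$ in the monotone case and every $p\ge3$ in the non-monotone case. For example, the monotone ratio drops from $8$ to $7.80$ for $p=2$, from $12$ to $10.59$ for $p=3$, and from $40$ to $29.79$ for $p=10$.

Our algorithm never inspects the matroids behind the constraint, and only asks whether sets are feasible. We prove that every online algorithm with preemption that has this kind of access has ratio at least $(e-o(1))p$. Hence the optimal ratio in this model is $(e\pm o(1))p$, for linear, monotone submodular and non-monotone submodular objectives alike.

### 1.1 Additional Related Work

Better ratios are known for special constraints when the algorithm may store elements outside its solution. For a monotone objective and one matroid, Feldman et al. [11] obtained the ratio $3.147$, and Hajiaghayi, Mittal and Monemizadeh [15] proved a matching lower bound. The local ratio technique gives $3+2\sqrt2$ for monotone objectives over matchings [18] and over the intersection of two matroids [13], and $p+O(\sqrt p)$ for $b$-matchings in explicitly given $p$-uniform hypergraphs [17]. For matchings in simple graphs, the monotone ratio was recently lowered to $3.916$ [20].

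In the online model with preemption, Epstein et al. [8] used randomization to beat the deterministic bound of [1] for linear objectives over graph matchings. On the hardness side, Feldman et al. [12] showed that a low-memory streaming algorithm with one independence oracle for the intersection of $p$ matroids essentially cannot beat the ratio $p$.

### 1.2 Our Technique

As in [5], the weight of an element is its marginal contribution upon arrival. As in [10], which builds on [9], we subsample the stream to save queries and to handle non-monotone objectives. What changes is the exchange rule.

Every element of our solution has a *price*, initially close to its weight. Suppose an element of weight $w$ can enter by evicting a set of total price $\tau<w$. We make the exchange with probability $1-\tau/w$. Otherwise, we multiply the prices in the threatened set by $w/\tau$. An element therefore becomes harder to evict each time it survives. Yet its price, counted as zero after eviction, is a martingale, so the increases cost nothing in expectation.

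Two potential functions drive the analysis. An entropy potential shows that about a $1/e$ fraction of all accepted weight survives. The second potential is the cheapest way to make room for the part of the optimum that has not arrived yet. It bounds the rejected optimal weight by about $p$ times the accepted weight, and replaces the graph-based charging arguments of [1, 6, 10].

The lower bound hides one useful element in each batch of indistinguishable ones, in the spirit of [12]. It also spreads conflicts over many time scales, so that an algorithm cannot profit from accepting elements in bursts. The averaging over scales follows an idea used for density prediction by Drucker [7] and by Qiao and Valiant [19].

## 2 Preliminaries

Let $\mathcal N$ be a finite ground set. We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(u\mid S)$ for $f(S+u)-f(S)$. A function $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ is *submodular* if $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. It is *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$. For numbers $x(u)$ indexed by elements, $x(S)$ denotes $\sum_{u\in S}x(u)$.

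A *$p$-matchoid* $(\mathcal N,\mathcal I)$ is given by $m$ matroids $(\mathcal N_\ell,\mathcal I_\ell)$, with each element lying in at most $p$ of the sets $\mathcal N_\ell$. A set $S$ is *feasible* (belongs to $\mathcal I$) if $S\cap\mathcal N_\ell\in\mathcal I_\ell$ for all $\ell$. For example, the matchings of a hypergraph whose edges have size at most $p$ form a $p$-matchoid, with one rank-one matroid per vertex.

A *matroid $p$-parity* constraint is given by one matroid $M$, whose elements we call *points*, and pairwise disjoint sets $E(u)$ of at most $p$ points, one for each $u\in\mathcal N$. A set $S$ is feasible if $E(S)=\bigcup_{u\in S}E(u)$ is independent in $M$. Every $p$-matchoid has this form: let $M$ be the direct sum of disjoint copies of its matroids, and let $E(u)$ consist of the copies of $u$.

Let $r$ be the rank function of $M$, and define the *nullity* of $S\subseteq\mathcal N$ by
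$$\nu(S)=|E(S)|-r(E(S)).$$
The function $\nu$ is integer valued, monotone and supermodular (that is, $-\nu$ has diminishing returns). It vanishes exactly on the feasible sets.

The elements arrive in an order $u_1,\dots,u_n$. The instance and the order are fixed before the algorithm makes its random choices. An *online algorithm with preemption* maintains feasible sets $S_0=\varnothing,S_1,\dots,S_n$ with $S_i\subseteq S_{i-1}+u_i$. Its ratio is at most $\rho$ if $\rho\cdot\mathbb E[f(S_n)]\ge f(OPT)$ on every instance, where $OPT$ is a feasible set maximizing $f$.

For a set $S$ of elements that have arrived, the *value oracle* returns $f(S)$ and the *independence oracle* reports whether $S\in\mathcal I$. For a $p$-matchoid, one independence query can be simulated by at most $m$ queries to the individual matroids. Memory is measured in stored elements and numbers.

**Theorem 1.** *There is an online algorithm with preemption for maximizing a non-negative monotone submodular function subject to a matroid $p$-parity constraint whose ratio is at most*
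$$(p+2)\,e^{p/(p+1)}<e(p+1).$$
*It uses $O(k)$ memory. In expectation, it makes $O(1/p)$ value queries and $O(\min\{k/p,\log(k+1)\})$ independence queries per element. In particular, for a $p$-matchoid with one oracle per matroid, it makes $O(km/p)$ expected queries per element.*

**Theorem 2.** *For non-negative submodular functions that need not be monotone, the same holds with ratio at most $e(p+2)+e/(p+2)^2$.*

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $p$, no randomized online algorithm with preemption that accesses the instance only through the value and independence oracles has ratio at most $(e-\varepsilon)p$ for $p$-matchoids. This holds even for non-negative linear objectives and hypergraph matching constraints, and with unlimited time, memory and queries.*

## 3 Algorithm

This section proves Theorems 1 and 2. We assume that every singleton is feasible. An element violating this belongs to no feasible set, and can be dropped at the cost of one query when it is examined.

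The algorithm keeps a feasible set $S$ and a positive price $\pi(a)$ for each $a\in S$. To make room for a new element, it runs the following procedure. A similar greedy description of exchanges appears in [1].

> **Algorithm 1: Greedy-Exchange$(S,\pi,u)$**
>
> 1. Let $K\gets\{u\}$ and $U\gets\varnothing$.
> 2. For each $a\in S$, in non-increasing order of price: if $K+a$ is feasible, add $a$ to $K$; otherwise add $a$ to $U$.
> 3. Return $U$.

For $\theta>0$, let $S^\theta=\{a\in S:\pi(a)\ge\theta\}$.

**Lemma 4.** *The set $(S\setminus U)+u$ is feasible, $|U\cap S^\theta|\le\nu(S^\theta+u)$ for every $\theta>0$, and $|U|\le p$.*

*Proof.* The set $(S\setminus U)+u$ is the final value of $K$, so it is feasible. Consider the moment at which an element $a$ is added to $U$, and let $X\supseteq K$ consist of $u$ and all elements scanned before $a$. By supermodularity,
$$\nu(X+a)-\nu(X)\ge\nu(K+a)-\nu(K)\ge1.$$
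Scanning any other element does not decrease the nullity of the scanned set. Since $S^\theta$ is a prefix of the scanning order, the second claim follows. Taking $\theta$ small gives $|U|\le\nu(S+u)\le|E(u)|\le p$. ∎

The main algorithm has one parameter $q\in(0,1)$. Throughout, let
$$c=\frac1{pq}.$$

> **Algorithm 2: Price-Streaming**
>
> Start with $S=\varnothing$. When $u_i$ arrives, ignore it with probability $1-q$. Otherwise, examine it as follows.
>
> 1. Let $w_i\gets\max\{f(u_i\mid S),0\}$, $\;U_i\gets$ Greedy-Exchange$(S,\pi,u_i)$ and $\tau_i\gets\pi(U_i)$.
> 2. If $w_i\le\tau_i$, discard $u_i$.
> 3. If $w_i>\tau_i$, hold a *contest*:
>    - With probability $1-\tau_i/w_i$, *accept* $u_i$: set $S\gets(S\setminus U_i)+u_i$ and $\pi(u_i)\gets c\,w_i$.
>    - Otherwise, discard $u_i$ and multiply $\pi(a)$ by $w_i/\tau_i$ for every $a\in U_i$.
>
> When the stream ends, return $S$.

If $\tau_i=0$, the second outcome of a contest has probability zero. Thus the algorithm is well defined, and all prices in $S$ are positive. By Lemma 4, it is an online algorithm with preemption.

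**Observation 5.** *Algorithm 2 uses $O(k)$ memory. In expectation, it makes $O(q)$ value queries and $O(q\cdot\min\{k,p\log(k+1)\})$ independence queries per element.*

*Proof.* The algorithm stores only a constant number of subsets of $S+u_i$, the prices, and a constant number of other values. An examined element needs two value queries, and a direct implementation of Algorithm 1 needs at most $k$ independence queries. Alternatively, the next member of $U$ can be found by binary search for the longest run of unscanned elements that can all be added to $K$. By Lemma 4, at most $p+1$ such searches are needed. ∎

Let $S_i$ and $\pi_i$ be the solution and the prices after $u_i$ is processed, with $\pi_i(a)=0$ for $a\notin S_i$. Let $A=\bigcup_iS_i$ be the set of accepted elements. In the analysis we define $w_i$, $U_i$ and $\tau_i$ by Step 1 even when $u_i$ is ignored, and we set
$$w(u_i)=w_i,\qquad g_i=\max\{w_i-\tau_i,0\}.$$
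These quantities are determined by the random choices made before $u_i$ arrives. We write $\mathbb E_i$ for expectation conditioned on those choices.

**Observation 6.** *For every $i$:*

- *$\mathbb E_i[\pi_i(a)]=\pi_{i-1}(a)$ for every $a\in S_{i-1}$;*
- *$\mathbb E_i\big[w_i\cdot\mathbf 1[u_i\in A]\big]=qg_i$ and $\mathbb E_i[\pi_i(u_i)]=cqg_i=g_i/p$.*

*Proof.* The price of $a$ changes only in a contest with $a\in U_i$. It is then multiplied by $w_i/\tau_i$ with probability $\tau_i/w_i$, and becomes zero otherwise. This proves the first item. For the second, $u_i$ is never accepted if $g_i=0$, and is accepted with probability $qg_i/w_i$ if $g_i>0$. ∎

Let $W=\mathbb E[w(A)]$. Summing Observation 6 over all steps gives
$$W=q\sum_{i=1}^n\mathbb E[g_i]\qquad\text{and}\qquad\mathbb E[\pi_n(S_n)]=cW.\tag{1}$$

We first show that a large part of the accepted weight reaches the output.

**Lemma 7.** $\mathbb E[w(S_n)]\ge e^{-1/c}\,W$.

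*Proof.* For $a\in S_i$, let $x_i(a)=\ln\frac{\pi_i(a)}{c\,w(a)}$, and define
$$H_i=\sum_{a\in S_i}\pi_i(a)\,x_i(a).$$
We have $H_0=0$, and a newly accepted element contributes zero. Hence $H_i$ can differ from $H_{i-1}$ only through a contest with $U_i\neq\varnothing$. Given the past and the occurrence of such a contest, the expected change is
$$\frac{\tau_i}{w_i}\sum_{a\in U_i}\frac{w_i}{\tau_i}\,\pi_{i-1}(a)\Big(x_{i-1}(a)+\ln\frac{w_i}{\tau_i}\Big)-\sum_{a\in U_i}\pi_{i-1}(a)\,x_{i-1}(a)
=\tau_i\ln\frac{w_i}{\tau_i}\le g_i,$$
where the inequality uses $\ln y\le y-1$. Therefore $\mathbb E_i[H_i-H_{i-1}]\le qg_i$, and (1) gives $\mathbb E[H_n]\le W$.

The convex function $e^{-x}$ lies above its tangent at $1/c$, that is, $e^{-x}\ge e^{-1/c}(1+1/c-x)$. Consequently,
$$w(S_n)=\frac1c\sum_{a\in S_n}\pi_n(a)\,e^{-x_n(a)}\ge\frac{e^{-1/c}}{c}\Big[\Big(1+\frac1c\Big)\pi_n(S_n)-H_n\Big].$$
By (1), the expectation of the bracket is at least $(c+1)W-W=cW$. ∎

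Next we need to bound the weight of the optimal elements that the algorithm misses. The proof of the following proposition is deferred to Section 3.1.

**Proposition 8.** *Every fixed feasible set $O$ satisfies $\mathbb E[w(O\setminus A)]\le W/q$.*

The two bounds combine as follows.

**Theorem 9.** $\mathbb E[f(A\cup OPT)]\le(1+1/q)\,e^{pq}\cdot\mathbb E[f(S_n)]$.

*Proof.* Let $\mathcal N_{<i}=\{u_1,\dots,u_{i-1}\}$. An element can enter the solution only upon arrival, so
$$S_n\cap\mathcal N_{<i}\subseteq S_{i-1}\subseteq A\cap\mathcal N_{<i}.$$
Every $u_i\in A$ has $w_i=f(u_i\mid S_{i-1})$. Telescoping in order of arrival and using submodularity, we get
$$f(S_n)\ge f(\varnothing)+w(S_n)\qquad\text{and}\qquad f(A)\le f(\varnothing)+w(A).$$
Moreover, every $u_i\notin A$ satisfies $f(u_i\mid A)\le f(u_i\mid S_{i-1})\le w_i$. Thus
$$f(A\cup OPT)\le f(\varnothing)+w(A)+w(OPT\setminus A).$$
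Proposition 8, Lemma 7 and the equality $1/c=pq$ now yield
$$\mathbb E[f(A\cup OPT)]\le f(\varnothing)+(1+1/q)W\le f(\varnothing)+(1+1/q)\,e^{pq}\,\mathbb E[w(S_n)].$$
The theorem follows because $f(\varnothing)\ge0$. ∎

*Proof of Theorem 1.* Take $q=1/(p+1)$. The resource bounds follow from Observation 5. Monotonicity gives $f(A\cup OPT)\ge f(OPT)$, so by Theorem 9 the ratio is at most
$$(p+2)\,e^{p/(p+1)}=e(p+1)\cdot(1+q)e^{-q}<e(p+1).\qquad∎$$

For non-monotone objectives we follow [10] and use a known sampling lemma.

**Lemma 10** ([3, Lemma 2.2]). *Let $h$ be a non-negative submodular function, and let $B$ be a random set that contains each element with probability at most $q$, with arbitrary correlations. Then $\mathbb E[h(B)]\ge(1-q)\,h(\varnothing)$.*

*Proof of Theorem 2.* Take $q=1/(p+2)$. The resource bounds again follow from Observation 5. Each element belongs to $A$ with probability at most $q$, so Lemma 10 with $h(S)=f(S\cup OPT)$ gives
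$$\mathbb E[f(A\cup OPT)]\ge(1-q)f(OPT).$$
Since $pq=1-2q$, Theorem 9 bounds the ratio by
$$\frac eq\cdot\frac{1+q}{1-q}\,e^{-2q}.$$
As $q\le1/3$,
$$\ln\frac{1+q}{1-q}-2q=2\sum_{j\ge1}\frac{q^{2j+1}}{2j+1}\le\frac{2q^3}{3(1-q^2)}\le\frac34q^3\le\ln(1+q^3).$$
Hence the ratio is at most $(e/q)(1+q^3)=e(p+2)+e/(p+2)^2$. ∎

### 3.1 Proof of Proposition 8

Fix a feasible set $S$ with prices $\pi$, and give every point of $E(a)$ the price $\pi(a)$. Let $T$ be a feasible set disjoint from $S$. We say that a set of points $Y\subseteq E(S)$ *makes room for $T$* if $(E(S)\setminus Y)\cup E(T)$ is independent in $M$.

Order the points of $E(S)$ by non-increasing price, breaking ties in a way that does not depend on $T$. Let $Y(T)$ consist of those points of $E(S)$ that are spanned by $E(T)$ together with the points preceding them.

**Lemma 11.**

1. *$Y(T)$ makes room for $T$, and has minimum price among the sets that do so.*
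2. *Let $u\in T$, and let $U$ be the output of Greedy-Exchange$(S,\pi,u)$. Then $Y(T-u)\subseteq Y(T)$, and the set $D=Y(T)\setminus Y(T-u)$ satisfies $\pi(D)\ge\pi(U)$.*

*Proof.* Since $E(T)$ is independent, $Y$ makes room for $T$ exactly when $E(S)\setminus Y$ is independent in the contraction $M/E(T)$. The set $E(S)\setminus Y(T)$ is the output of the matroid greedy algorithm on $E(S)$ in this contraction. It is therefore an independent subset of maximum price, which proves the first part.

The inclusion in the second part holds because spans are monotone. For $\theta>0$, the set $E(S^\theta)$ is a prefix of the order. Exactly $r(E(S^\theta\cup T))-|E(T)|$ of its points lie outside $Y(T)$, and so
$$|Y(T)\cap E(S^\theta)|=\nu(S^\theta\cup T).$$
The same holds with $T-u$ in place of $T$. By supermodularity, the equality $\nu(S^\theta)=0$ and Lemma 4,
$$|D\cap E(S^\theta)|=\nu(S^\theta\cup T)-\nu(S^\theta\cup(T-u))\ge\nu(S^\theta+u)\ge|U\cap S^\theta|.$$
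Integrating over $\theta>0$ gives $\pi(D)\ge\pi(U)$. ∎

Let $O_i=O\cap\{u_{i+1},\dots,u_n\}$, which is disjoint from $S_i$. Let $\Phi_i$ be the minimum $\pi_i$-price of a subset of $E(S_i)$ that makes room for $O_i$. We have $\Phi_0=0$ because $S_0=\varnothing$, and $\Phi_n=0$ because $O_n=\varnothing$. We claim that for every $i$,
$$\mathbb E_i[\Phi_i]+\mathbb E_i\big[w_i\cdot\mathbf 1[u_i\in O\setminus A]\big]\le\Phi_{i-1}+g_i.\tag{2}$$

Condition on the choices made before $u_i$ arrives, and define the sets $Y(\cdot)$ with respect to $S_{i-1}$ and $\pi_{i-1}$. Put $Y=Y(O_{i-1})$, so that $\Phi_{i-1}=\pi_{i-1}(Y)$. Recall that the points of evicted elements have $\pi_i$-price zero.

*Case 1: $u_i\notin O$.* Here $O_i=O_{i-1}$. Whatever the algorithm does, the set $(Y\cup E(u_i))\cap E(S_i)$ makes room for $O_i$, because the remaining points of $E(S_i)$ all lie in $E(S_{i-1})\setminus Y$. Hence
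$$\Phi_i\le\pi_i(Y)+p\cdot\pi_i(u_i).$$
By Observation 6, the conditional expectation of the right-hand side is $\Phi_{i-1}+g_i$. This proves (2).

*Case 2: $u_i\in O$.* Here $O_{i-1}=O_i+u_i$. By Lemma 11, $Y$ is the disjoint union of $Y'=Y(O_i)$ and a set $D$ with $\pi_{i-1}(D)\ge\tau_i$.

If $u_i$ is not accepted, then $S_i=S_{i-1}$ and $Y'$ makes room for $O_i$. If $u_i$ is accepted, then $Y\cap E(S_i)$ makes room for $O_i$, because
$$(E(S_i)\setminus Y)\cup E(O_i)\subseteq(E(S_{i-1})\setminus Y)\cup E(O_{i-1}).$$
No price of an old element increases when $u_i$ is accepted. Thus, in every outcome,
$$\Phi_i\le\pi_i(Y')+\mathbf 1[u_i\in A]\cdot\pi_{i-1}(D).$$
Let $\alpha$ be the conditional probability that $u_i$ is accepted. Observation 6 gives
$$\begin{aligned}
\mathbb E_i[\Phi_i]&\le\pi_{i-1}(Y')+\alpha\,\pi_{i-1}(D)=\Phi_{i-1}-(1-\alpha)\,\pi_{i-1}(D)\\
&\le\Phi_{i-1}-(1-\alpha)\tau_i\le\Phi_{i-1}-(1-\alpha)w_i+g_i,
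\end{aligned}$$
where the last step uses $\tau_i\ge w_i-g_i$ and $g_i\ge0$. This is (2).

Taking expectations in (2), summing over $i$ and using (1), we obtain
$$\mathbb E[w(O\setminus A)]\le\sum_{i=1}^n\mathbb E[g_i]=W/q.\qquad∎$$

## 4 Lower Bound

This section proves Theorem 3. The hard instances are built from a random directed graph. For a set $Z$ of nodes, let $Z^\circ$ be the set of nodes of $Z$ that have no out-neighbor in $Z$. One should think of $Z$ as the nodes an algorithm accepts, and of $Z^\circ$ as those it is able to keep. The next proposition is proved in Section 4.1.

**Proposition 12.** *For every integer $d\ge1$ and every $\eta\in(0,1)$, there is a finite set $V$, partitioned into non-empty levels $V_1,\dots,V_L$, and a random directed graph on $V$ with the following properties. Give each $v\in V_j$ the weight $\omega(v)=1/|V_j|$, and let $\Gamma_j$ be the set of arcs leaving $V_j$.*

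1. *Every node has at most $d$ out-neighbors, all in later levels. The sets $\Gamma_1,\dots,\Gamma_L$ are mutually independent.*
2. *Let $Z\subseteq V$ be a random set, jointly distributed with the graph, such that $Z\cap V_j$ is independent of $\Gamma_j$ for every $j$. Then $\mathbb E[\omega(Z^\circ)]\le L\left(\frac1{ed}+4\eta\right)$.*

Fix $d$, set $\eta=1/(5ed^2)$, and draw this graph. The set $V$ does not depend on $p$. For $p\ge|V|+d+1$, define
$$C=\left\lfloor\frac{p-|V|}{d+1}\right\rfloor\qquad\text{and}\qquad t=\lceil C/\eta\rceil.$$

Each node $v$ owns $C$ *batches*, each consisting of $t$ elements of weight $\omega(v)$. The objective is the total weight. The elements arrive level by level, node by node and batch by batch, in a fixed order, and are named by their positions in this order. In each batch, one uniformly random element is *special* and the others are *ordinary*. These choices are independent of one another and of the graph.

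Say that a node $v$ *guards* a batch $Q$ if the owner of $Q$ is $v$ or an out-neighbor of $v$. We create a hypergraph vertex $z_{v,Q}$ for each such pair, and turn the elements into hyperedges (possibly parallel) as follows.

- Every element of a batch $Q$ contains $z_{v,Q}$ for every node $v$ that guards $Q$.
- An ordinary element of a batch $Q$ owned by $v$ also contains $z_{v,Q'}$ for every later batch $Q'$ guarded by $v$.

A node guards at most $(d+1)C$ batches, so each hyperedge has at most $|V|+(d+1)C\le p$ vertices. The feasible sets are the matchings, and they form a $p$-matchoid.

**Observation 13.** *Any two elements of one batch intersect. If $x\in Q$ and $y$ belongs to a later batch $Q'$, then $x$ and $y$ intersect if and only if $x$ is ordinary and the owner of $Q$ guards $Q'$.*

*Proof.* Let $v$ own $Q$. All elements of $Q$ contain $z_{v,Q}$, which proves the first claim.

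The second index of every vertex of $y$ is $Q'$ or a later batch. The element $x$ has vertices of this kind only if it is ordinary, and their first index is then $v$. The element $y$ has a vertex with first index $v$ only if $v$ guards $Q'$. Conversely, if $x$ is ordinary and $v$ guards $Q'$, then both elements contain $z_{v,Q'}$. ∎

The condition in Observation 13 does not depend on whether $y$ is special. Thus a special element cannot be recognized until its batch has ended.

*Proof of Theorem 3.* By Observation 13, the special elements form a matching. Each level has total node weight $1$, so $f(OPT)\ge CL$ for every outcome of the construction.

Fix an algorithm, and consider a batch $Q$ in level $j$. By Observation 13, all oracle answers available up to the end of $Q$ are determined by $\Gamma_1,\dots,\Gamma_{j-1}$ and by the positions of the special elements in the batches before $Q$.

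We first bound the weight of the special elements in the output. The solution held at the end of $Q$ is independent of the position of the special element of $Q$, and it contains at most one element of $Q$. It therefore contains that special element with probability at most $1/t$. A discarded element never returns, so the special elements contribute at most $CL/t\le\eta L$ in expectation.

Now consider the ordinary elements. Let $Z$ be the set of nodes $v$ such that the algorithm holds an ordinary element owned by $v$ at the end of the last batch of $v$. The set $Z\cap V_j$ is determined by $\Gamma_1,\dots,\Gamma_{j-1}$, the special positions and the algorithm's random choices. Hence it is independent of $\Gamma_j$.

Two ordinary elements with the same owner intersect, so the output contains at most one for each node. Suppose it contains an ordinary element $x$ owned by $v$. Then $x$ has been held ever since it arrived, so $v\in Z$. Also, $x$ intersects every element owned by an out-neighbor of $v$, and all of these arrive after $x$. None of them was ever held, and therefore $v\in Z^\circ$. It follows that the ordinary elements contribute at most $\omega(Z^\circ)$.

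By Proposition 12, the expected value of the output is at most
$$L\Big(\frac1{ed}+5\eta\Big)=L\cdot\frac{d+1}{ed^2}.$$
This expectation is over both the instance and the algorithm, so the same bound holds for some fixed instance. The ratio of the algorithm is thus at least
$$\frac{ed^2}{d+1}\cdot C\ \ge\ e\Big(\frac d{d+1}\Big)^2\big(p-|V|-d-1\big).$$
Choose $d$ so that $e\,(d/(d+1))^2>e-\varepsilon/2$. The last expression then exceeds $(e-\varepsilon)p$ for all sufficiently large $p$. ∎

### 4.1 Proof of Proposition 12

Let $b=\lceil1/\eta\rceil$, $h=\lceil1/\eta^2\rceil$ and $L=b^h$. For $0\le\ell\le h$, split $\{1,\dots,L\}$ into $b^\ell$ consecutive intervals of equal length, called *$\ell$-intervals*. Let $I_\ell(j)$ be the $\ell$-interval containing $j$.

For $\ell\ge1$, each $(\ell-1)$-interval consists of $b$ of the $\ell$-intervals, and we call the last of them *terminal*. Let $I_\ell^+(j)$ be the cyclic successor of $I_\ell(j)$ among the $b$ intervals that make up $I_{\ell-1}(j)$. Unless $I_\ell(j)$ is terminal, all members of $I_\ell^+(j)$ are larger than $j$.

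Choose the level sizes $n_j=|V_j|$ in the order $j=L,\dots,1$, each large enough that
$$2^{\,n_{j+1}+\dots+n_L}\cdot e^{-2\eta^2n_j}\le\eta.\tag{3}$$

Each node $v\in V_j$ chooses its out-neighbors independently of all other nodes. It first picks a uniformly random scale $\ell\in\{1,\dots,h\}$. If $I_\ell(j)$ is terminal, then $v$ has no out-neighbors. Otherwise, $v$ makes $d$ independent draws, each of a uniformly random level in $I_\ell^+(j)$ followed by a uniformly random node of that level. The drawn nodes are its out-neighbors. This gives the first property in Proposition 12.

For a fixed set $Z\subseteq V$, let $s_j(Z)=|Z\cap V_j|/n_j$. Let $\sigma_j(Z)$ be the probability that a given node of $V_j$ chooses no out-neighbor in this fixed set. The function $\sigma_j$ depends only on the part of $Z$ in the levels after $j$. The second property follows by summing the first of the next two lemmas over $j$ and then applying the second.

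**Lemma 14.** *If $Z$ is random and $Z\cap V_j$ is independent of $\Gamma_j$, then*
$$\mathbb E[\omega(Z^\circ\cap V_j)]\le\mathbb E[s_j(Z)\,\sigma_j(Z)]+2\eta.$$

*Proof.* Condition on $Z\cap V_j$, which leaves the distribution of $\Gamma_j$ unchanged. Fix a set $Z'\subseteq V_{j+1}\cup\dots\cup V_L$. The number of nodes of $Z\cap V_j$ with no out-neighbor in $Z'$ is a sum of at most $n_j$ independent indicators, and its mean is $n_js_j(Z)\sigma_j(Z')$. By Hoeffding's inequality, it exceeds its mean by more than $\eta n_j$ with probability at most $e^{-2\eta^2n_j}$.

By (3) and the union bound, with probability at least $1-\eta$ this happens for no set $Z'$. In that event we may take $Z'$ to be the actual part of $Z$ in the later levels, however it depends on $\Gamma_j$. This gives $\omega(Z^\circ\cap V_j)\le s_j(Z)\sigma_j(Z)+\eta$. In the remaining event, $\omega(Z^\circ\cap V_j)\le1$. ∎

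**Lemma 15.** *Every fixed set $Z\subseteq V$ satisfies*
$$\frac1L\sum_{j=1}^Ls_j(Z)\,\sigma_j(Z)\le\frac1{ed}+2\eta.$$

*Proof.* Let $J$ be a uniformly random level. Let $X_\ell$ and $X_\ell^+$ be the averages of $s_j(Z)$ over $j\in I_\ell(J)$ and over $j\in I_\ell^+(J)$, respectively.

If a node of level $J$ picks the scale $\ell$ and $I_\ell(J)$ is not terminal, then it has no out-neighbor in $Z$ with probability $(1-X_\ell^+)^d$. For each $\ell$, the interval $I_\ell(J)$ is terminal with probability $1/b$. Given $I_\ell(J)$, the value $X_\ell^+$ is fixed and the mean of $s_J(Z)$ is $X_\ell$. Hence
$$\frac1L\sum_{j=1}^Ls_j(Z)\,\sigma_j(Z)\le\frac1b+\frac1h\sum_{\ell=1}^h\mathbb E\big[X_\ell(1-X_\ell^+)^d\big].\tag{4}$$

For $x,y\in[0,1]$, we have
$$x(1-y)^d\le ye^{-dy}+|x-y|\le\frac1{ed}+|x-y|.$$
Taking cyclic successors permutes the $\ell$-intervals within each $(\ell-1)$-interval, so $(X_\ell^+,X_{\ell-1})$ has the same distribution as $(X_\ell,X_{\ell-1})$. The triangle inequality then gives $\mathbb E|X_\ell-X_\ell^+|\le2\,\mathbb E|X_\ell-X_{\ell-1}|$.

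Finally, $X_0,\dots,X_h$ is a martingale with values in $[0,1]$ and constant $X_0$. Its increments are orthogonal, so
$$\sum_{\ell=1}^h\mathbb E\big[(X_\ell-X_{\ell-1})^2\big]=\operatorname{Var}(X_h)\le\frac14.$$
By the Cauchy–Schwarz inequality, $\frac1h\sum_{\ell}\mathbb E|X_\ell-X_{\ell-1}|\le\frac1{2\sqrt h}$. The right-hand side of (4) is therefore at most
$$\frac1b+\frac1{ed}+\frac1{\sqrt h}\le\frac1{ed}+2\eta.\qquad∎$$

## 5 Conclusion

Replacing the fixed exchange threshold by martingale prices lowers the leading constant in the guarantees of [10] from $4$ to $e$. It preserves their memory and query bounds, and extends them to matroid $p$-parity constraints. The constant $e$ is optimal for online algorithms with preemption that see the constraint through a single independence oracle.

The lower bound does not apply to algorithms that can query each matroid separately, or to streaming algorithms that may output elements stored outside their current solution. Our analysis also gives no improvement over [10] for $p=1$, or for $p=2$ with a non-monotone objective.
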